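# Domain-Size Generalization in Markov Logic Networks by a Single Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the comparison between a Markov Logic Network (MLN) on a small domain and the marginal that the same MLN induces from a larger domain. Chen, Weitkämper and Malhotra proved that these two distributions agree up to a factor $\Delta$, which is determined by the spread of the weights. Their proof rests on upper and lower estimates of the partition function. In this paper, we give a shorter proof that needs no such estimate. Exchanging the observed parts of two worlds changes the product of their weights by a factor of at most $\Delta$, and summing this inequality in two ways gives the two halves of the theorem. The same inequality bounds the KL divergence by $(\log\Delta)^2/8$. Finally, we observe that $\Delta$ is optimal in the worst case, and that the exchange yields a refined constant which equals one for $\sigma$-determinate MLNs.

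## 1 Introduction

Relational models are usually fitted to a small part of the population they are meant to describe. A Markov Logic Network (MLN) [13] defines a distribution for every domain size, so weights fitted to a sample can always be reused on the population. But *how far is the model of the sample from what the model of the population says about that sample?* Shalizi and Rinaldo [14] showed that the two differ for many exponential random graph models, and Jaeger and Schulte [8] observed the same for MLNs.

Chen, Weitkämper and Malhotra [4] gave a quantitative answer. Their main result, Theorem 1 of [4], bounds the ratio of the two distributions between $1/\Delta$ and $\Delta$, for an explicit constant $\Delta$. To prove it, they compare the partition function on $n+m$ elements with those on $n$ and on $m$ elements, count the ways of joining two worlds, and substitute the resulting estimates into the marginal. They carry out the estimate and the substitution once for the upper bound and again for the lower bound.

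In this paper, we prove the same theorem, with the same hypotheses and constant, from one inequality. We take a world on the small domain and a world on the large domain, and exchange their observed parts. Lemma 1 shows that only the groundings joining observed to unobserved elements notice the exchange. Theorem 1 then follows because probabilities sum to one. The argument uses no partition function estimate, no auxiliary model on $m$ elements and no count of joinings, and it gives both bounds at once. Finally, we record three complements that the proof does not depend on: a quadratic bound on the KL divergence, a refined constant, and the optimality of $\Delta$.

## 2 Related work

Shalizi and Rinaldo [14] characterized the exponential families that are consistent under sampling, or *projective*. Like them, we write a large configuration as an observed part together with an extension. Projective fragments of Markov logic were studied in [8,10], and Mittal et al. [12] proposed rescaling the weights with the domain size. Recent works describe MLNs as the domain size tends to infinity [9,15]. For the finite bound treated here, we know of no proof other than that of [4].

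The general ideas behind our proof are classical. Gibbs distributions whose energies differ by a bounded amount have comparable probabilities. This principle underlies the comparison of boundary conditions in statistical mechanics [2] and the analysis of the exponential mechanism in differential privacy [11]. A bound on cross-ratios, such as inequality (4) below, is a bound in Hilbert's projective metric [1,5], and is called *bounded range* in the privacy literature [6]. It is standard that such a bound controls the ratio of two distributions. Its combination with Hoeffding's lemma, which we use for Theorem 2, is also known [3].

Our work is closest to [4], from which we take the statement, the weight functions and the grouping of groundings by the elements they use. What we add is the observation that the cross-ratio can be bounded directly, before any summation, which makes the rest of their argument unnecessary. The proof of Theorem 1 below relies on none of the cited results.

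## 3 Background

### 3.1 Basic Definitions

We write $[n]=\{1,\dots,n\}$. Throughout, $n,m\geq1$ are fixed. The elements of $[n]$ are *observed*, and those of $[\bar n]=\{n+1,\dots,n+m\}$ are *unobserved*. Logarithms are natural, and $\binom nk=0$ for $k>n$.

### 3.2 First-Order Logic

We fix a finite set of relation symbols, each of arity at least one. A *ground atom* over a finite set $D$ is an expression $R(a_1,\dots,a_r)$ with all $a_i\in D$. A *world* on $D$ assigns a truth value to each ground atom over $D$, and $\Omega^{(n)}$ is the set of worlds on $[n]$. For $\mathbf c\subseteq D$, the restriction of a world $\omega$ to the ground atoms over $\mathbf c$ is denoted by $\omega\downarrow\mathbf c$.

An *extension* $\eta$ assigns a truth value to each ground atom over $[n+m]$ that mentions at least one unobserved element. Thus every world on $[n+m]$ is, in exactly one way, the union $\omega\eta$ of some $\omega\in\Omega^{(n)}$ and some extension $\eta$. The set of extensions does not depend on $\omega$.

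## 4 Learning in Markov Logic

An MLN $\Phi$ is a finite set of pairs $(\phi_i,a_i)$, where $a_i\in\mathbb R$ and $\phi_i$ is a formula without quantifiers, function symbols or constants. The *arity* of a formula is its number of variables, and $d$ is the largest arity in $\Phi$.

As in [4], distinct variables are grounded to distinct elements. Any MLN can be put in this form by replacing each formula with one copy for every way of identifying its variables. Let $N(\phi,\omega)$ be the number of groundings of $\phi$ that are true in $\omega$. The weight of a world and the distribution on $\Omega^{(n)}$ are

$$
w(\omega)=\exp\Bigl(\sum_{(\phi_i,a_i)\in\Phi}a_iN(\phi_i,\omega)\Bigr),
\qquad
P^{(n)}_\Phi(\omega)=\frac{w(\omega)}{Z(n)},
$$

where the partition function $Z(n)$ is the total weight of $\Omega^{(n)}$.

Given an observed world $\omega\in\Omega^{(n)}$, maximum likelihood learning chooses the $a_i$ to maximize $P_\Phi^{(n)}(\omega)$. If $\omega$ was sampled from a world on $[n+m]$, the appropriate likelihood is instead the marginal $P_\Phi^{(n+m)}\downarrow[n](\omega)$. We abbreviate these two distributions on $\Omega^{(n)}$ by $P$ and $Q$:

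$$
P(\omega)=P^{(n)}_\Phi(\omega),
\qquad
Q(\omega)=P_\Phi^{(n+m)}\downarrow[n](\omega)=\sum_\eta\frac{w(\omega\eta)}{Z(n+m)}.
$$

The MLN is *projective* if $P=Q$ for all $n$ and $m$.

**Remark 1.** The absence of constants and nullary symbols is implicit in [4], and the theorem requires it. If $B$ were a nullary symbol or a fixed ground atom $T(1)$, then the formula $B\land S(x)$ with a nonzero weight would give $\Delta=1$ below, although the probability of $B$ would vary with the domain size.

## 5 Markov Logic Across Domain Sizes

In this section, we recall the constants of [4] and prove the only lemma we need.

**Definition 1 ($k$-weight function [4]).** Let $\Phi_k$ consist of the weighted formulas of $\Phi$ with arity $k$. For a world $\alpha$ on $k$ elements, put

$$
w_k(\alpha)=\exp\Bigl(\sum_{(\phi_i,a_i)\in\Phi_k}a_iN(\phi_i,\alpha)\Bigr).
$$

This value does not depend on the names of the elements. Its maximum and minimum are denoted by $w_k^{max}$ and $w_k^{min}$.

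We call a subset of $[n+m]$ *crossing* if it meets both $[n]$ and $[\bar n]$. The number of crossing sets of size $k$ is $t_k=\binom{n+m}{k}-\binom nk-\binom mk$. The constants of [4] are

$$
M_{max}=\prod_{k\in[d]}(w_k^{max})^{t_k},\qquad
M_{min}=\prod_{k\in[d]}(w_k^{min})^{t_k},\qquad
\Delta=\frac{M_{max}}{M_{min}}.
$$

**Example 1.** Take the single formula $\mathtt{Smokes}(x)\land\mathtt{Friends}(x,y)\to\mathtt{Smokes}(y)$ with weight $a$. On a pair of elements, either one or both of its groundings are true. Since $t_2=nm$, we get $\Delta=e^{|a|nm}$.

**Lemma 1 (exchange).** *For all $\omega,\omega'\in\Omega^{(n)}$ and every extension $\eta$,*

$$
w(\omega\eta)\,w(\omega')\;\leq\;\Delta\,w(\omega'\eta)\,w(\omega).\tag{1}
$$

*Proof.* A grounding of a formula of arity $k$ uses a set $\mathbf c$ of exactly $k$ elements, and its truth depends only on the atoms over $\mathbf c$. Grouping the groundings by $\mathbf c$, the weight of any world $\nu$ is

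$$
w(\nu)=\prod_{k\in[d]}\ \prod_{|\mathbf c|=k}w_k(\nu\downarrow\mathbf c),\tag{2}
$$

where $\mathbf c$ ranges over subsets of the domain of $\nu$. We compare $w(\omega\eta)w(\omega')$ with $w(\omega'\eta)w(\omega)$ one set at a time.

- A set $\mathbf c\subseteq[n]$ contributes $w_k(\omega\downarrow\mathbf c)\,w_k(\omega'\downarrow\mathbf c)$ to both.
- A set $\mathbf c\subseteq[\bar n]$ contributes $w_k(\eta\downarrow\mathbf c)$ to both.
- A crossing set contributes at most $w_k^{max}$ to the first and at least $w_k^{min}$ to the second.

Hence the ratio of the first to the second is at most $\prod_k(w_k^{max}/w_k^{min})^{t_k}=\Delta$. ∎

## 6 Domain-Size Generalization

We can now prove the main theorem of [4].

**Theorem 1.** *For every MLN $\Phi$ and every $\omega\in\Omega^{(n)}$,*

$$
\frac{M_{min}}{M_{max}}\,P^{(n)}_\Phi(\omega)\;\leq\;P^{(n+m)}_\Phi\downarrow[n](\omega)\;\leq\;\frac{M_{max}}{M_{min}}\,P^{(n)}_\Phi(\omega).\tag{3}
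$$

*Proof.* Summing (1) over $\eta$ and dividing by $Z(n+m)Z(n)$, we have

$$
Q(\omega)\,P(\omega')\;\leq\;\Delta\,Q(\omega')\,P(\omega)\qquad\text{for all }\omega,\omega'\in\Omega^{(n)}.\tag{4}
$$

Summing (4) over $\omega'$ gives $Q(\omega)\leq\Delta P(\omega)$. Summing it over $\omega$ instead gives $P(\omega')\leq\Delta Q(\omega')$. ∎

Taking logarithms in the lower bound recovers the likelihood guarantee of [4].

**Corollary 1.** *For every $\omega\in\Omega^{(n)}$, we have $-\log Q(\omega)\leq-\log P(\omega)+\log\Delta$.*

Inequality (4) says more than (3). It confines $\log(P/Q)$ to an interval of length $\log\Delta$, whereas (3) allows twice that length. This improves the bound $KL(Q\,\|\,P)\leq\log\Delta$ of [4, Theorem 2] whenever $0<\log\Delta<8$.

**Theorem 2.** $KL(Q\,\|\,P)\leq\min\bigl\{\log\Delta,\ \tfrac18(\log\Delta)^2\bigr\}$.

*Proof.* Let $X=\log(P/Q)$ and take expectations under $Q$, so that $\mathbb E X=-KL(Q\,\|\,P)$ and $\mathbb E e^X=1$. Theorem 1 gives $-X\leq\log\Delta$, which proves the first bound.

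Hoeffding's lemma [7] states that $\mathbb E e^X\leq\exp(\mathbb E X+\ell^2/8)$ whenever $X$ takes values in an interval of length $\ell$. By (4), we may take $\ell=\log\Delta$. Hence $0\leq-KL(Q\,\|\,P)+(\log\Delta)^2/8$. ∎

The exchange also shows which part of the spread of $w_k$ matters, since it alters only atoms whose arguments are all observed. For $1\leq j<k\leq d$, let $\rho_{k,j}$ be the maximum of $w_k(\alpha)/w_k(\beta)$ over those $\alpha,\beta\in\Omega^{(k)}$ that differ only on atoms over $[j]$. Put

$$
\Gamma=\prod_{k=2}^{d}\ \prod_{j=1}^{k-1}\rho_{k,j}^{\binom nj\binom m{k-j}}.
$$

An MLN is *$\sigma$-determinate* if each atom of a formula contains all the variables of that formula.

**Proposition 1.** *We have $\Gamma\leq\Delta$, and the results above hold with $\Gamma$ in place of $\Delta$. If $\Phi$ is $\sigma$-determinate, then $\Gamma=1$.*

In particular, the bound now includes the known projectivity of $\sigma$-determinate MLNs [8, Proposition 4.2]. The constant $\Delta$ does not detect it. For the formula $R(x,y)\land R(y,x)$ with weight $a$, we have $\Delta=e^{2|a|nm}$ but $\Gamma=1$.

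Chen et al. show that their intermediate bound on the weights of worlds is attained [4, Proposition 2]. Our last statement shows that the constant in the theorem itself is optimal, among constants that depend only on $n$, $m$ and the ratios $w_k^{max}/w_k^{min}$ for $k\geq2$. Since $t_1=0$, the constant $\Delta$ is of this kind.

**Proposition 2.** *Fix $n,m\geq1$, $d\geq2$ and $r_2,\dots,r_d\geq1$. Over all MLNs of arity at most $d$ with $w_k^{max}/w_k^{min}=r_k$ for $2\leq k\leq d$, and all $\omega\in\Omega^{(n)}$, the ratio $Q(\omega)/P(\omega)$ has supremum $\Delta$ and infimum $1/\Delta$.*

Both propositions are proved in the appendix.

## 7 Conclusion

In this paper, we derived the domain-size bound of Chen, Weitkämper and Malhotra from one exchange inequality. The partition functions enter only as a common divisor, and the upper and lower bounds are two summations of the same statement. The constant is optimal in the worst case. For a given MLN, however, the exchange shows that one only needs to control how much the weight of a crossing set depends on its observed part.

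## Appendix

*Proof (of Proposition 1).* There are $\binom nj\binom m{k-j}$ crossing sets of size $k$ with exactly $j$ observed elements. These numbers sum to $t_k$ over $1\leq j<k$, and $\rho_{k,j}\leq w_k^{max}/w_k^{min}$. Hence $\Gamma\leq\Delta$.

Let $\mathbf c$ be such a set, and rename its elements $1,\dots,k$ in increasing order. Then $(\omega\eta)\downarrow\mathbf c$ and $(\omega'\eta)\downarrow\mathbf c$ differ only on atoms over $[j]$, so the ratio of their $k$-weights is at most $\rho_{k,j}$. Using this in the third case of the proof of Lemma 1 gives (1) with $\Gamma$ in place of $\Delta$. Theorem 1, Corollary 1 and Theorem 2 were deduced from (1) alone.

If $\Phi$ is $\sigma$-determinate, then every atom in a grounding of a $k$-ary formula on $[k]$ mentions all $k$ elements. So $w_k$ does not depend on the atoms over $[j]$ for $j<k$, and every $\rho_{k,j}$ equals one. ∎

*Proof (of Proposition 2).* By Theorem 1, it suffices to approach $\Delta^s$ for each $s\in\{1,-1\}$. Take a single unary symbol $S$. Give the formula $S(x)$ the weight $-L$, and for $2\leq k\leq d$ give $S(x_1)\lor\dots\lor S(x_k)$ the weight $(s\log r_k)/k!$. For $k\geq2$, the function $w_k$ equals $1$ if $S$ is empty and $r_k^s$ otherwise. Thus $w_k^{max}/w_k^{min}=r_k$, and $\Delta=\prod_{k=2}^d r_k^{t_k}$ does not depend on $L$.

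Let $\omega\in\Omega^{(n)}$ make $S$ true everywhere, and let $L\to\infty$ in

$$
\frac{Q(\omega)}{P(\omega)}=\frac{Z(n)}{Z(n+m)}\sum_\eta\frac{w(\omega\eta)}{w(\omega)}.
$$

On each domain, the world with empty $S$ has weight $1$ and all other weights tend to $0$. Hence both partition functions tend to $1$.

Consider the extension that makes $S$ false on all of $[\bar n]$. In (2), each subset of $[\bar n]$ then contributes $1$, and each crossing set of size $k$ contributes $r_k^s$. The term of this extension in the sum is therefore $\Delta^s$. Every other term is $e^{-iL}$, for some $i\geq1$, times a quantity independent of $L$, and so tends to $0$. Thus $Q(\omega)/P(\omega)\to\Delta^s$. ∎
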